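# Exact Condorcet Thresholds for Weighted Soft Condorcet Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Weighted Soft Condorcet Optimization (SCO) rates agents by minimizing a smoothed, position-weighted Kendall-tau loss. Koivula proved that it top-ranks a Condorcet winner whose relative margin exceeds $(r-1)/(r+1)$, where $r$ is the ratio of the largest weight to the smallest.

**Objectives and Research Questions:** We ask what margin is actually necessary, for global minima and for local minima.

**Methods:** We reduce worst-case profiles to the joint distribution of two positions, and we write the soft loss as an expected discrete loss.

**Results:** For all positive weights and all numbers of agents $m\ge3$, two small linear programs give the exact thresholds. The first governs local minima over all temperatures. The second governs global minima at low temperature. For Vigna's three weightings, both are strictly below the earlier bound for every $m$. In effect, $r$ drops from order $m$ to order $m^{1/2}$ for hyperbolic weights, and from order $m^2$ to order $m^{2/3}$ for quadratic weights.

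**Conclusions:** The weight ratio overstates the cost of top-weighting, in these two cases by an unbounded factor.

## KEYWORDS

agent evaluation; Condorcet winner; Kemeny rule; linear programming

## 1 INTRODUCTION

Soft Condorcet Optimization [5] turns a collection of rankings into agent ratings by minimizing a differentiable version of the Kemeny objective. Its main theoretical property is that a Condorcet winner receives the highest rating.

Koivula [4] added Vigna's position weights [11] to this loss, so that mistakes near the top of a vote cost more. A Condorcet winner can then lose. Theorem 1 of [4] excludes this when the winner beats every opponent by at least $k$ out of $n$ votes and $k/n>(r-1)/(r+1)$. The accompanying counterexamples keep $k$ fixed while $n$ grows, so they leave the true threshold anywhere between $0$ and $(r-1)/(r+1)$.

This paper determines the threshold. Our contributions are as follows.

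1. For arbitrary positive weights, we find the exact threshold $\gamma_{\rm loc}$ for local minima. We also find the exact threshold $\gamma_{\rm glob}$ for the discrete loss, which governs global minima of the soft loss up to an exponentially small temperature term (Theorem 1).
2. For Vigna's weights, we give $\gamma_{\rm loc}$ in closed form, characterize when the two thresholds coincide, and compute the asymptotics of both (Theorem 2 and Corollary 3).
3. For these weights, we show that the temperature term is necessary and has the right order whenever $m\ge4$ and the thresholds differ (Theorem 3).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Supermajority Guarantees

A rule that is not Condorcet-consistent may still respect large majorities. Baharad and Nitzan [2] study this question for scoring rules. Phung and Hamel [7] prove that the 3-wise Kemeny rule elects any candidate who wins three quarters of the votes in every duel. Those results concern different objectives from ours. An, Nakshbandi and Du [1] study the zero-temperature limit of the unweighted sigmoid loss.

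Several of our tools are known. Monotonicity of the loss in the winner's rating is the argument of Lanctot et al. [5], adapted to weights in [4]. Our use of a Borda-type score parallels the classical relations between Kemeny rankings and Borda scores; see Saari and Merlin [10]. We also use the Plackett–Luce model [6, 8] and the insertion proof of Rédei's theorem [9], which is closely related to local Kemenization [3].

### 2.2 Weighted Soft Condorcet Optimization

Let $\mathcal A$ be a set of $m\ge3$ agents. A vote is a strict ranking of $\mathcal A$, with positions $0,\dots,m-1$ counted from the top. We identify a profile with its distribution $\nu$ of votes, so all losses are per voter. The proofs also use distributions with irrational probabilities, which are limits of finite profiles.

Fix weights $w(i,j)>0$ for $i<j$. Let $N_W(a,b)$ be the expectation of the quantity that equals $w(i,j)$ when $a$ and $b$ occupy positions $i<j$ respectively, and $0$ when $b$ is above $a$. The *weighted margin* is $M_W(a,b)=N_W(a,b)-N_W(b,a)$.

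As in [4, 5], ratings lie in $[\theta_{\min},\theta_{\max}]$ and the temperature is $\tau>0$. After rescaling we may take $\tau=1$ and $\theta\in[0,\beta]^m$, where
$$\beta=(\theta_{\max}-\theta_{\min})/\tau .$$
With $\sigma(z)=1/(1+e^{-z})$, the discrete loss of a ranking $\pi$ and the soft loss of $\theta$ are
$$L_W(\pi)=\sum_{b\succ_\pi a}N_W(a,b),\qquad \tilde L_W(\theta)=\sum_{a\ne b}N_W(a,b)\,\sigma(\theta_b-\theta_a).$$

Write
$$\omega=w(0,1),\qquad Z=\sum_{i<j}w(i,j),\qquad K=Z/\omega,\qquad r=w_{\max}/w_{\min}.$$
Both losses are linear in $\nu$ and take values in $[0,Z]$. Also $\sum_{\{a,b\}}|M_W(a,b)|\le Z$. Since $\sigma(z)+\sigma(-z)=1$, every $\pi$ and $\theta$ satisfy
$$\tilde L_W(\theta)-L_W(\pi)=\sum_{a\succ_\pi b}M_W(a,b)\,\sigma(\theta_b-\theta_a).\tag{1}$$

Let $\Pi_\theta$ be the Plackett–Luce ranking, which lists agents from the top by sampling without replacement with probabilities proportional to $e^{\theta_a}$. It places $b$ above $a$ with probability $\sigma(\theta_b-\theta_a)$. Hence
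$$\tilde L_W(\theta)=\mathbb E\,L_W(\Pi_\theta).\tag{2}$$

Throughout, $c$ is a distinguished agent, with *relative margin*
$$\mu(\nu)=\min_{b\ne c}\big(\Pr\nolimits_\nu[c\succ b]-\Pr\nolimits_\nu[b\succ c]\big).$$
If there are $n$ voters and the smallest pairwise margin of $c$ is $k$, then $\mu=k/n$ and $k\equiv n\pmod 2$. Ratings *top-rank* $c$ if $\theta_c\ge\theta_b$ for all $b$.

## 3 MOTIVATION

The bound $(r-1)/(r+1)$ ignores two constraints on a bad profile.

First, a victory of $c$ over a rival $b$ is cheap only when $c$ is low in the vote. But $c$ must beat every other agent too, so it cannot be low very often. The construction in [4] illustrates this: there, $c$ beats the remaining agents by at most two votes, whatever its margin over $b$.

Second, a rival with a positive weighted margin over $c$ need not displace it.

> **Example 1 (Losing a Weighted Duel).** Take three agents and hyperbolic weights, scaled so that $w(0,1)=9$, $w(0,2)=8$ and $w(1,2)=5$. Three voters report $b\succ c\succ d$, two report $c\succ d\succ b$, and two report $d\succ c\succ b$. Then $c$ is the Condorcet winner, and
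> $$M_W(b,c)=\tfrac17,\qquad M_W(c,d)=\tfrac{15}7,\qquad M_W(d,b)=\tfrac27 .$$
> The optimal ranking breaks this cycle at its weakest arc. It is $c\succ d\succ b$, although $b$ wins the weighted duel against $c$.

We show that accounting for these two effects gives the exact answer.

## 4 EXACT THRESHOLDS

Extend the weights antisymmetrically by setting $W(i,j)=w(i,j)=-W(j,i)$ for $i<j$. The *score* of position $j$ is
$$s(j)=\sum_{l\ne j}W(j,l).$$
A *placement* is a probability distribution $p$ on pairs $(i,j)$ of distinct positions. We think of $i$ as the position of $c$ and $j$ as the position of a rival. Define
$$g(p)=\min\Big\{\mathbb E_p\,\mathrm{sgn}(j-i),\ \ \mathbb E_p\,\frac{m-1-2i-\mathrm{sgn}(j-i)}{m-2}\Big\},$$
$$D(p)=\mathbb E_p\,W(j,i),\qquad S(p)=\mathbb E_p\,s(j).$$
The two terms of $g$ are the margin of $c$ over the rival and its average margin over everyone else. The quantities $D$ and $S$ are the rival's weighted margin over $c$ and its total weighted margin. The thresholds are
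$$\gamma_{\rm loc}=\max\{g(p):D(p)\ge0\},\qquad \gamma_{\rm glob}=\max\{g(p):D(p)\ge0,\ S(p)\ge0\}.\tag{3}$$
Since $g$ is the minimum of two linear functions, it is concave, and both problems are linear programs with $O(m^2)$ variables.

The uniform placement has $g=D=S=0$. If $D(p)\ge0$, then $\Pr_p[j<i]\ge1/(r+1)$. Therefore
$$0\le\gamma_{\rm glob}\le\gamma_{\rm loc}\le\frac{r-1}{r+1}<1 .$$
We write $p^\circ$ for the point mass at $(i,j)=(1,0)$. It has $g=-1$, $D=\omega$ and $S=s(0)\ge\omega$.

**Lemma 1 (Profiles and placements).**

(a) Given $\nu$ and a nonempty set $T\subseteq\mathcal A\setminus\{c\}$, let $p_T$ be the law of the positions of $c$ and of an independent uniform member of $T$. Then $g(p_T)\ge\mu(\nu)$, and
$$|T|\,D(p_T)=\sum_{b\in T}M_W(b,c),\qquad |T|\,S(p_T)=\sum_{b\in T,\ a\notin T}M_W(b,a).$$

(b) Given $p$ and an agent $b\neq c$, let $\nu_p$ place $(c,b)$ according to $p$ and order the other agents, called *fillers*, uniformly at random. Then $\mu(\nu_p)=g(p)$. For distinct fillers $d,d'$,
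$$M_W(b,c)=D(p),\qquad M_W(b,d)=\frac{S(p)-D(p)}{m-2},\qquad M_W(d,d')=0,$$
and $M_W(c,d)$ does not depend on $d$.

*Proof.* An agent in position $i$ has $m-1-2i$ more wins than losses in that vote. An agent in position $j$ has total weighted margin $s(j)$ in that vote. In (a), each term of $g(p_T)$ is thus an average of pairwise margins of $c$, and the weighted margins inside $T$ cancel. Part (b) follows from the same two facts and the symmetry among fillers. □

### 4.1 Theoretical Properties

**Theorem 1 (Exact Condorcet guarantees).** Let $m\ge3$, and let $w$ be any positive weight function. Write $n$ for the number of voters and $k$ for the smallest pairwise margin of $c$.

(i) **Local guarantee.** If $k/n>\gamma_{\rm loc}$, then for every $\beta>0$, every local or global minimum of $\tilde L_W$ gives $c$ the maximal rating $\beta$.

(ii) **Local tightness.** For every $\gamma<\gamma_{\rm loc}$, there is a profile with $k/n>\gamma$ such that, for all large $\beta$, some local minimum does not top-rank $c$.

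(iii) **Global guarantee.** If $k/n>\gamma_{\rm glob}$, then every ranking minimizing $L_W$ has $c$ first. If
$$k/n>\gamma_{\rm glob}+4Ke^{-\beta/(m-1)},$$
then every global minimum of $\tilde L_W$ rates $c$ strictly above all other agents.

(iv) **Global tightness.** Let $C=m!\,(1+6mK)$. Let $k,n$ be positive integers of equal parity with
$$k/n<\gamma_{\rm glob}-2mKe^{-\beta/2}-C/n .$$
Then there is a profile with $n$ voters and margin exactly $k$ in which no global minimum of $L_W$ or of $\tilde L_W$ top-ranks $c$.

*Proof.* For any profile, write $L^*=\min_\pi L_W(\pi)$.

**Part (i).** Apply Lemma 1(a) with $T=\{b\}$. Since $g(p_T)>\gamma_{\rm loc}$, we get $M_W(b,c)<0$ for every $b\ne c$. Hence
$$\frac{\partial\tilde L_W}{\partial\theta_c}=\sum_{b\ne c}M_W(b,c)\,\sigma'(\theta_c-\theta_b)<0$$
everywhere, and every local minimum has $\theta_c=\beta$.

**Part (ii).** Mix a placement attaining $\gamma_{\rm loc}$ with a little of $p^\circ$. Lemma 1(b) then gives a distribution with $\mu>\gamma$ and $M_W(b,c)>0$. No weighted margin vanishes identically as a function of $\nu$. We can therefore perturb this distribution to a finite profile that keeps both inequalities and has no zero weighted margin.

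Start with the list $b,c$. Insert each remaining agent just before the first listed agent over which it has a positive weighted margin, or at the end if there is none. In the resulting ranking $\pi$, agent $b$ precedes $c$, and all margins $M_W(\pi[l],\pi[l+1])$ are positive. Let $\alpha$ be the smallest of them.

Put $z(\theta)=\min_l(\theta_{\pi[l]}-\theta_{\pi[l+1]})$, and fix $z_0>0$ with $Ze^{-z_0}\le\alpha/4$. If $z(\theta)=z_0$, then nonconsecutive ratings differ by at least $2z_0$, so (1) gives
$$\tilde L_W(\theta)-L_W(\pi)\ge\tfrac\alpha2e^{-z_0}-Ze^{-2z_0}\ge\tfrac\alpha4e^{-z_0}.$$
Equally spaced ratings have $z=\beta/(m-1)$ and $\tilde L_W-L_W(\pi)\le Ze^{-\beta/(m-1)}$. For large $\beta$, a minimum over the compact set $\{\theta\in[0,\beta]^m:z(\theta)\ge z_0\}$ therefore has $z>z_0$. It is a local minimum on the whole box, and it has $\theta_b>\theta_c$.

**Part (iii).** Let $\eta=(k/n-\gamma_{\rm glob})/2>0$. Consider a ranking $\pi$ in which the set $T$ of agents above $c$ is nonempty. We claim that
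$$\min\{D(p_T),S(p_T)\}<-\eta\omega .$$
Otherwise $p'=(p_T+\eta p^\circ)/(1+\eta)$ has $D(p')\ge0$ and $S(p')\ge0$, while concavity gives
$$g(p')\ge\frac{k/n-\eta}{1+\eta}=\frac{\gamma_{\rm glob}+\eta}{1+\eta}>\gamma_{\rm glob}.$$
This contradicts (3).

By Lemma 1(a), moving $c$ to the top of $\pi$ changes the loss by $|T|D(p_T)$. Moving the whole block $T$ to the bottom changes it by $|T|S(p_T)$. One of these moves saves more than $\eta\omega$, so $L_W(\pi)>L^*+\eta\omega$. This proves the first statement.

Now suppose $\theta_b\ge\theta_c$ for some $b\ne c$. With probability at least $1/2$, agent $c$ is not first in $\Pi_\theta$, so (2) gives $\tilde L_W(\theta)\ge L^*+\eta\omega/2$. By (1), spacing the ratings equally along an optimal ranking gives loss at most $L^*+Ze^{-\beta/(m-1)}$. Under the second hypothesis this is strictly smaller.

**Part (iv).** Let $p^*$ attain $\gamma_{\rm glob}$, and set $p_t=(1-t)p^*+tp^\circ$. As $t$ runs from $0$ to $1$, the value $g(p_t)$ moves continuously from $\gamma_{\rm glob}$ to $-1$. Choose $t$ with $g(p_t)=(k+m!)/n$. Concavity gives $g(p_t)\ge\gamma_{\rm glob}-2t$, so the hypothesis implies
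$$\frac{t\omega}{m}>Ze^{-\beta/2}+\frac{3\,m!\,Z}{n}.\tag{4}$$

Consider $\nu=\nu_{p_t}$, and abbreviate $D=D(p_t)$ and $S=S(p_t)$. Suppose a ranking has $c$ first and $h$ fillers above $b$. Moving $b$ to the top lowers its loss by
$$D+\frac h{m-2}(S-D)\ge\min\{D,S\}\ge t\omega .$$
If $\theta$ top-ranks $c$, then $c$ is first in $\Pi_\theta$ with probability at least $1/m$. Thus $\tilde L_W(\theta)\ge L^*+t\omega/m$.

The fillers are interchangeable and have zero margins among themselves. Hence some optimal ranking puts them all in the same slot relative to $b$ and $c$. Give the three resulting blocks the ratings $\beta$, $\beta/2$ and $0$. By (1), the soft loss is at most $L^*+Ze^{-\beta/2}$. By (4), for both losses, every solution that top-ranks $c$ is worse than the optimum by more than $3\,m!\,Z/n$.

It remains to pass to $n$ voters. Round the numbers $n\nu(v)$ up or down to integers with sum $n$. The margin of $c$ then lies in $[k,k+2\,m!]$ and has the parity of $k$. While it exceeds $k$, choose an opponent attaining it, choose a vote with $c$ above that opponent, and move $c$ to the bottom of that vote. Each step lowers the smallest margin by exactly $2$, so at most $m!$ steps are needed.

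The final profile has margin $k$ and is within $\ell_1$-distance $3\,m!/n$ of $\nu$. The difference between any two loss values changes by at most $3\,m!\,Z/n$. Solutions that top-rank $c$ therefore remain suboptimal. □

Part (i) also holds for incomplete votes, where a pair is compared only in votes that list both agents. To see this, fix $b$. In every vote listing both $b$ and $c$, append the missing agents at the bottom. Replace every other vote by an equal mixture of complete votes $b\succ c\succ\cdots$ and $c\succ b\succ\cdots$. This preserves $M_W(b,c)$ and lowers no margin of $c$, so again $M_W(b,c)<0$.

Let $\Gamma(\beta)$ be the least $\gamma\ge0$ such that $k/n>\gamma$ forces every global minimum of $\tilde L_W$ to top-rank $c$. Parts (i), (iii) and (iv) give the following.

**Corollary 1 (Threshold at a given temperature).**
$$\gamma_{\rm glob}-2mKe^{-\beta/2}\le\Gamma(\beta)\le\min\big\{\gamma_{\rm loc},\ \gamma_{\rm glob}+4Ke^{-\beta/(m-1)}\big\}.$$
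In particular, $\Gamma(\beta)\to\gamma_{\rm glob}$ as $\beta\to\infty$.

At low temperature we also recover Corollary 1 of [4], with no assumption on where the extreme weights occur.

**Corollary 2 (Zero threshold).** $\gamma_{\rm glob}=0$ if and only if $w$ is constant.

*Proof.* Constant weights have $r=1$. Conversely, suppose $\gamma_{\rm glob}=0$. Then no placement makes $D$, $S$ and both terms of $g$ positive. By the minimax theorem, there are $a_1,\dots,a_4\ge0$, not all zero, such that for all $i\ne j$,
$$a_1\,\mathrm{sgn}(j-i)+a_2\big(m-1-2i-\mathrm{sgn}(j-i)\big)+a_3W(j,i)+a_4s(j)\le0 .$$
The left side averages to zero over all pairs, so equality always holds.

Put $f(i)=a_2(m-1-2i)+a_4s(i)$. Adding the equations for $(i,j)$ and $(j,i)$ gives $f(i)+f(j)=0$. Since $m\ge3$, this forces $f=0$, and $f(0)=0$ gives $a_2=a_4=0$. What remains is $a_1=a_3w(i,j)$ for all $i<j$, so $w$ is constant. □

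## 5 RESULTS FOR VIGNA'S WEIGHTS

From now on $w(i,j)=u_i+u_j$, where $u$ is positive, strictly decreasing and convex. This includes the logarithmic, hyperbolic and quadratic weights of [11]:
$$u_i=\frac1{\ln(i+e)},\qquad u_i=\frac1{i+1},\qquad u_i=\frac1{(i+1)^2}.$$
Put $U=\sum_{l=0}^{m-1}u_l$ and $\Delta_l=u_l-u_{l+1}$. Then
$$s(j)=(m-2-2j)u_j+U-2\sum_{l<j}u_l.\tag{5}$$

### 5.1 The Effective Weight Ratio

Write each threshold as $\gamma=(\rho-1)/(\rho+1)$. The resulting numbers $\rho_{\rm loc}$ and $\rho_{\rm glob}$ are the exact replacements for $r$.

**Lemma 2 (Reduced programs).** With $\lambda$ ranging over distributions on pairs $i<j$,
$$\frac1{\rho_{\rm glob}}=\min_\lambda\max\Big\{\frac{\mathbb E_\lambda w(i,j)}{\omega},\ \frac{\mathbb E_\lambda i}{m-2},\ \frac{-\mathbb E_\lambda s(j)}{s(0)}\Big\}.\tag{6}$$
Omitting the third entry gives $1/\rho_{\rm loc}$.

*Proof.* The pair $(1,0)$ simultaneously maximizes $W(j,i)$, $s(j)$ and the second integrand of $g$. For $s$, this holds because $s(j)\le\sum_{l>j}w(j,l)\le s(0)$.

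Take a placement that is feasible for either program in (3), with $g=1-2\epsilon\ge0$. It has mass at most $\epsilon$ on pairs with $j<i$. Move all this mass to $(1,0)$, together with enough other mass to bring the total to $\epsilon$. Feasibility and the value of $g$ are preserved. The result has the form $(\lambda+xp^\circ)/(1+x)$, with $g=(1-x)/(1+x)$.

For any placement of this form, the first term of $g$ equals $(1-x)/(1+x)$. The second term is at least as large exactly when $\mathbb E_\lambda i\le(m-2)x$. The conditions $D\ge0$ and $S\ge0$ read $\mathbb E_\lambda w\le\omega x$ and $-\mathbb E_\lambda s(j)\le s(0)x$. Minimizing $x$ proves both formulas. □

> **Example 2 (Three Agents).** For hyperbolic weights and $m=3$, the pairs $(0,1)$, $(0,2)$ and $(1,2)$ contribute to (6) the vectors
> $$(1,0,\tfrac4{17}),\qquad(\tfrac89,0,\tfrac{13}{17}),\qquad(\tfrac59,1,\tfrac{13}{17}).$$
> The mixture $\lambda=(4,4,17)/25$ makes all three entries $17/25$. It is optimal because each vector has inner product $17/25$ with the probability vector $(81,27,17)/125$. Thus $\gamma_{\rm glob}=4/21$. Theorem 2 below gives $\gamma_{\rm loc}=1/5$. The bound of [4] is $2/7$.

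**Theorem 2 (Closed form).**

(i) **Formula.** We have
$$\rho_{\rm loc}=\min_{0\le l\le m-3}\ \frac{u_0+u_1+(m-2)\Delta_l}{u_l+u_{m-1}+l\Delta_l},\tag{7}$$
and $\rho_{\rm loc}<\min\{r,m-1\}$.

(ii) **Coincidence.** $\gamma_{\rm glob}=\gamma_{\rm loc}$ if and only if
$$\xi:=\frac{U+(m-2)u_{m-1}}{U+(m-2)u_0}\le\frac1{\rho_{\rm loc}}.$$

*Proof.* **Part (i).** Let $\hat u$ be the piecewise linear interpolant of $u$ on $[0,m-2]$. The equation
$$\omega x=\hat u\big((m-2)x\big)+u_{m-1}\tag{8}$$
has a unique root $x_0\in(0,1)$. If $\mathbb E_\lambda i\le(m-2)x_0$, Jensen's inequality gives
$$\mathbb E_\lambda w\ge\hat u(\mathbb E_\lambda i)+u_{m-1}\ge\omega x_0,$$
and equality requires $j=m-1$ almost surely. Equality is attained by taking $j=m-1$ and letting $i$ be the floor or ceiling of $(m-2)x_0$, with that mean. Hence $1/\rho_{\rm loc}=x_0$.

Convexity gives $\hat u(y)=\max_{l\le m-3}\big(u_l-(y-l)\Delta_l\big)$, and substituting this in (8) yields (7). Since $x_0<1$, we have $\omega x_0>u_{m-2}+u_{m-1}=w_{\min}$, so $\rho_{\rm loc}<r$. The term $l=0$ of (7) is less than $m-1$.

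**Part (ii).** We have shown that every minimizer of the two-entry problem has $j=m-1$. Its third entry in (6) is therefore $-s(m-1)/s(0)=\xi$. The two minima agree exactly when $\xi\le x_0$. □

**Corollary 3 (The three weightings).** As $m\to\infty$, the ratios behave as follows.

| Weights | $r$, used in [4] | $\rho_{\rm loc}$ and $\rho_{\rm glob}$ |
|---|---|---|
| Logarithmic | $\frac\omega2\ln m+o(1)$ | $\frac\omega2\left(\ln m-\frac12\ln\ln m\right)+O(1)$ |
| Hyperbolic | $\sim 3m/4$ | $\sim(3m/2)^{1/2}$ |
| Quadratic | $\sim 5m^2/8$ | $\sim(5m^2/4)^{1/3}$ |

The two thresholds coincide for hyperbolic weights when $m\ge33$, and for quadratic weights when $m\ge11$. For logarithmic weights they differ for all large $m$.

*Proof.* The values of $r$ follow from $r=\omega/(u_{m-2}+u_{m-1})$. Put $y=(m-2)x_0$.

*Power weights.* Let $u_i=(i+1)^{-a}$ with $a\in\{1,2\}$. Equation (8) forces $y\to\infty$, and then $y/m\to0$. Hence $\omega y/m\sim y^{-a}$, which gives $\rho_{\rm loc}\sim(\omega m^a)^{1/(a+1)}$. It remains to check that $\xi\le x_0$ in the stated ranges.

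For hyperbolic weights, $U$ is the harmonic number $H_m$. We have $(m-2)\xi\le H_m+1$ and $\hat u(z)\ge1/(z+1)$. By (8), it suffices that
$$\tfrac32(H_m+1)(H_m+2)\le m-2 .$$
This holds at $m=60$, and thereafter the left side grows by less than $1$ per step.

For $33\le m\le59$, the term $l=4$ of (7) gives $x_0\ge(10+30/m)/(m+43)$. This bound is at least $\xi$ exactly when
$$H_m\le R(m):=\frac{9m^2-31m+26}{m^2+33m-30}.$$
Both sides increase with $m$. The range is therefore covered by the four inequalities
$$H_{33}<4.09<R(33),\quad H_{35}<4.15<R(34),\quad H_{41}<4.305<R(36),\quad H_{59}<4.67<R(42).$$

For quadratic weights, the term $l=1$ gives $x_0\ge14/(5m+35)$. The numerator of $\xi$ is at most $\pi^2/6$, because $(m-2)/m^2\le\sum_{l>m}l^{-2}$. For $m\ge12$ we get $\xi\le1.645/(m-\frac12)\le14/(5m+35)$. For $m=11$, direct evaluation gives $\xi<0.155<14/90$.

*Logarithmic weights.* Let $\ell=\ln m$. Equation (8) gives $x_0\ge2u_{m-1}/\omega$. Hence $\hat u(y)=O(1/\ell)$, and so $x_0=\Theta(1/\ell)$. Thus $\ln y=\ell-\ln\ell+O(1)$, and (8) becomes
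$$\omega x_0=\frac2\ell+\frac{\ln\ell}{\ell^2}+O(\ell^{-2}).$$

In (6), take the point mass at $(\lfloor y\rfloor,\lfloor m/3\rfloor)$. For large $m$, its first entry is $x_0+O(\ell^{-2})$ and its second is at most $x_0$. Its third is negative, since (5) gives $s(\lfloor m/3\rfloor)\sim2m/(3\ell)$. So $1/\rho_{\rm glob}=x_0+O(\ell^{-2})$, and inverting gives the table entry. Finally, $\xi\sim2/\ell$ and $\omega>1$, so $\xi>x_0$ for large $m$. □

**Table 1: Thresholds on $k/n$ from (6) and (7), rounded. Each cell lists the bound of [4], then $\gamma_{\rm loc}$, then $\gamma_{\rm glob}$.**

| $m$ | Logarithmic | Hyperbolic | Quadratic |
|---|---|---|---|
| 3 | 0.112 / 0.098 / 0.094 | 0.286 / 0.200 / 0.190 | 0.552 / 0.286 / 0.274 |
| 10 | 0.361 / 0.312 / 0.305 | 0.753 / 0.566 / 0.555 | 0.965 / 0.711 / 0.710 |
| 100 | 0.605 / 0.553 / 0.548 | 0.974 / 0.850 / 0.850 | 0.9997 / 0.927 / 0.927 |

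### 5.2 The Effect of Temperature

When the thresholds coincide, Corollary 1 shows that their common value is the best guarantee for global minima that holds at all temperatures. When they differ, smoothing can displace a winner that the discrete loss would select.

**Theorem 3 (The temperature term is sharp).** Fix logarithmic, hyperbolic or quadratic weights and $m\ge4$, and suppose that $\gamma_{\rm glob}<\gamma_{\rm loc}$. Then there is $\kappa>0$ such that, for all large $\beta$,
$$\kappa e^{-\beta/(m-1)}\le\Gamma(\beta)-\gamma_{\rm glob}\le4Ke^{-\beta/(m-1)}.$$

The proof is in Appendix A. It constructs a profile in which putting the rival just above $c$ requires only $m-2$ wide rating gaps, while putting the rival last requires $m-1$. A bounded rating scale favors the first option.

## 6 DISCUSSION

### 6.1 Comparison with the Weight-Ratio Bound

With 100 agents and quadratic weights, the bound of [4] applies only if each opponent is preferred to $c$ by less than about 0.016% of the voters. Theorem 1(i) allows about 3.6%, and Theorem 1(iv) shows that this is best possible.

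The experiments in [4] use $\beta=100$. For Vigna's weights $2mK\le m^3$. By Corollaries 1 and 3, formula (7) therefore determines $\Gamma(100)$ to within $10^{-9}$ for hyperbolic weights with $33\le m\le10^4$, and for quadratic weights with $11\le m\le10^4$.

### 6.2 Limitations and Future Work

We bound $\Gamma(\beta)$ at a fixed temperature but give no exact formula for it. When $\beta/m$ is small, the soft-loss bound in Theorem 1(iii) adds nothing to part (i). Part (iii) also assumes complete votes. Finally, part (ii) shows that bad local minima exist, but it does not say whether gradient descent reaches them from the usual initialization.

## 7 CONCLUSION

The Condorcet guarantee of weighted SCO is determined by the joint positions of the winner and a single rival. In the worst case, a bad local minimum appears once the rival can win the weighted duel. A bad global minimum appears, in the low-temperature limit, once the rival can also keep a positive total score. The resulting thresholds are exact for all positive weights, and for Vigna's weights they strictly improve the weight-ratio bound for every $m\ge3$.

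## A PROOF OF THEOREM 3

The upper bound is in Corollary 1. We prove the lower bound.

**Step 1: Optimal placements.** Every placement $p$ that is optimal for $\gamma_{\rm glob}$ in (3) has the following four properties.

(a) *$S(p)=0$.* Otherwise, mixing in a little of a placement attaining $\gamma_{\rm loc}$ preserves feasibility and increases $g$.

(b) *$D(p)=0$.* Suppose $D(p)>0$. Since $g(p)\ge0$, at least half the mass lies on pairs with $i<j$. If all of it were on $(0,1)$, we would have $D(p)\le0$. So some pair $i<j$ with $j\ge2$ has positive mass. For such $j$,
$$s(j)<-u_0-u_1+\sum_{l>j}(u_j+u_l)\le s(1).$$
Moving a little of this mass to $(0,1)$ keeps $D>0$, does not lower $g$, and raises $S$. This contradicts (a).

(c) *The support contains $(1,0)$ and no other pair with $j<i$.* It contains some pair with $j<i$, because $D(p)\ge0$. Moving mass from any other such pair to $(1,0)$ raises $D$ without lowering $g$ or $S$. This contradicts (b).

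(d) *The support does not contain all of $(0,1)$, $(0,2)$ and $(0,3)$.* By (5),
$$\frac{s(j)-s(j+1)}{\Delta_j}=m-2j+\frac{4u_{j+1}}{\Delta_j}.$$
The points $(u_j,s(j))$ for $j=1,2,3$ are thus collinear only if $u_3/\Delta_2-u_2/\Delta_1=1/2$. This difference is about $2.56$ for logarithmic weights, $1$ for hyperbolic weights, and $17/35$ for quadratic weights. So if all three pairs had positive mass, a small transfer among them could fix $D$ and raise $S$. Such a transfer leaves $g$ unchanged, contradicting (a).

**Step 2: The winner beats the fillers.** Fix an optimal placement $p^*$. By (a), (b) and Lemma 1(b), all weighted margins in $\nu_{p^*}$ vanish, except possibly the common margin $\delta=M_W(c,d)$ of $c$ over the fillers. We claim that $\delta>0$.

Suppose $\delta\le0$, and take $T=\mathcal A\setminus\{c\}$. By Lemma 1(a), the placement $p_T$ is feasible and has $g(p_T)\ge\gamma_{\rm glob}$, so it is optimal. Under $p_T$, the position $j$ is uniform among the positions other than $i$. Property (c) therefore excludes $i\ge2$, and (d) excludes $i=0$. Hence $i=1$ always, and (b) gives $s(1)=0$.

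However, $s(1)=(m-3)u_1-u_0+\sum_{l=2}^{m-1}u_l$ increases with $m$. For logarithmic and hyperbolic weights it is positive at $m=4$. For quadratic weights it is negative at $m=6$ and positive at $m=7$. It is therefore never zero, which proves the claim.

**Step 3: A profile with three optimal rankings.** By (c), a positive part of $\nu_{p^*}$ consists of votes that begin $b\succ c$ and order the fillers uniformly. Replace a small mass $\zeta>0$ of this part by the single vote $b\succ c\succ F$, where $F$ is a fixed order $d_2\succ\cdots\succ d_{m-1}$ of the fillers. Call the result $\nu^*$.

We still have $\mu(\nu^*)=\gamma_{\rm glob}$ and $M_W(b,c)=0$. Let $\bar u$ be the mean of $u_2,\dots,u_{m-1}$. For small $\zeta$,
$$M_W(b,d_l)=\zeta(u_l-\bar u),\qquad M_W(c,d_l)=\delta+\zeta(u_l-\bar u)>0,$$
$$M_W(d_l,d_h)=\zeta(u_l+u_h)\quad\text{for } l<h.$$
These are the net arc weights of a directed multigraph made of:

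- a triangle $b\to d_l\to d_h\to b$ of weight $\zeta(u_l-u_h)/(m-2)>0$ for each $l<h$;
- a further arc $d_l\to d_h$ of positive weight for each $l<h$;
- an arc $c\to d_l$ of positive weight for each $l$.

Up to an additive constant, $L_W(\pi)$ is the total weight of the arcs that $\pi$ reverses. Every ranking reverses at least one arc of each triangle. The rankings that reverse exactly one arc of each triangle and nothing else are
$$\pi_1=(b,c,F),\qquad\pi_2=(c,b,F),\qquad\pi_3=(c,F,b).$$
So these three are optimal, and there is $G>0$ such that every other ranking is worse by at least $G$.

**Step 4: Increasing the margin.** As in the proof of Theorem 1(ii), choose $\nu'$ with $\mu(\nu')=\gamma'>\gamma_{\rm glob}$ and $M_W(b,c)=\alpha>0$. Put
$$q=e^{-\beta/(m-1)},\qquad t=\frac{Gq}{4(Z+\alpha)},\qquad\nu_t=(1-t)\nu^*+t\nu'.$$
Then $\mu(\nu_t)\ge\gamma_{\rm glob}+t(\gamma'-\gamma_{\rm glob})$. Under $\nu_t$ and for large $\beta$, the difference $L_W(\pi)-L_W(\pi_1)$ equals $t\alpha$ for $\pi_2$, is at least $-tZ$ for $\pi_3$, and is at least $G/2$ for every ranking outside $\{\pi_1,\pi_2,\pi_3\}$.

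Let $\theta$ top-rank $c$. Let $P_1,P_2,P_3$ be the probabilities of $\pi_1,\pi_2,\pi_3$ under $\Pi_\theta$, and let $P_0$ be the remaining probability. Since $\theta_c\ge\theta_b$, we have $P_1\le1/2$.

The consecutive rating differences along $\pi_3$ sum to at most $\beta$. So some consecutive pair $a,a'$ has $\theta_a-\theta_{a'}\le\beta/(m-1)$. Swapping this pair multiplies the Plackett–Luce probability by
$$\frac{e^{\theta_{a'}}+Y}{e^{\theta_a}+Y}\ge q,$$
where $Y\ge0$ is the sum of $e^{\theta_d}$ over the agents $d$ below both. Since $m\ge4$, the swapped ranking is none of $\pi_1,\pi_2,\pi_3$. Thus $P_0\ge qP_3$, and (2) gives
$$\begin{aligned}\tilde L_W(\theta)-L_W(\pi_1)&\ge t\alpha P_2+\Big(\frac{Gq}4-tZ\Big)P_3+\frac G4P_0\\&\ge t\alpha(1-P_1)\ge\frac{t\alpha}2 .\end{aligned}$$

Now set $\theta'_b=\beta$ and $\theta'_c=\beta-2$, and place the fillers below $c$ in the order $F$ with gaps $(\beta-2)/(m-2)$. By (1),
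$$\tilde L_W(\theta')-L_W(\pi_1)\le t\alpha\,\sigma(-2)+Ze^{-(\beta-2)/(m-2)}\le\frac{t\alpha}8+o(q).$$
Since $t$ is a fixed multiple of $q$, this is below $t\alpha/2$ for large $\beta$. Hence no global minimum under $\nu_t$ top-ranks $c$.

The strict gap persists for all finite profiles sufficiently close to $\nu_t$. Therefore $\Gamma(\beta)\ge\mu(\nu_t)$, and the theorem holds with
$$\kappa=\frac{G(\gamma'-\gamma_{\rm glob})}{4(Z+\alpha)}.\qquad\square$$
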